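\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\supp}{supp}
\def\bR{\mathbb{R}}
\def\sM{\mathcal{M}}
\def\sL{\mathcal{L}}
\def\sD{\mathcal{D}}
\def\eps{\varepsilon}

\title{On the optimal complexity of manifold identification in $\ell_1$-norm minimization via a scale-adaptive two-metric projection method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how long a two-metric projection method for convex $\ell_1$-norm minimization needs to find the sparsity pattern of a solution. Wu and Xie proved finite identification and convergence of order $1+\delta<2$ under an error bound, strict complementarity and a Lipschitz Hessian. We give a variant of their method for which the error bound alone yields exact identification and superlinear convergence, even at nonisolated solutions. With a Lipschitz Hessian it attains a quadratic rate. Our main result counts the iterations. Let $\nu(x^*)$ be the number of dyadic intervals that contain a best $j$-term approximation error of the limit $x^*$. This number is at most the sparsity $s$, and it is $\mathcal O(\log s)$ when the nonzero entries are of comparable size. All but $3\nu(x^*)+N_0$ iterations are quadratically convergent Newton steps in at most $s$ variables, where $N_0$ is logarithmic in the problem constants. Neither the dimension nor any complementarity margin enters. Conversely, \emph{every} vector $x^*$ solves a well-conditioned LASSO problem on which any support-respecting method needs $\nu(x^*)/3$ gradient evaluations, while ours needs $\mathcal O(1+\nu(x^*))$. The dependence of our gradient count on the error bound constant is also optimal in this class, up to logarithmic factors.
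\end{abstract}

\section{Introduction}\label{sec:intro}

The subject of this paper is the problem
\begin{equation}\label{l1min}
\min_{x\in\bR^n}\ \psi(x)\triangleq f(x)+h(x),\qquad h(x)\triangleq\gamma\|x\|_1,
\end{equation}
with $\gamma>0$ and $f$ convex and twice continuously differentiable.

Under an error bound (EB), first-order methods solve \eqref{l1min} at a linear rate \cite{DL,FQ}. Proximal Newton methods converge superlinearly under the same condition and under weaker ones \cite{YZS,MYZZ,LW}, but each of their steps is again an $\ell_1$-regularized problem in $n$ variables. Methods that work with smooth subproblems on the support are cheaper per step. Their fast convergence is usually derived from strict complementarity (SC) \cite{BIM,Lee,HTPW}, which is also the hypothesis under which EB transfers to the active manifold in \cite{WLX}. SC can be traded for a strong second-order condition \cite{FJS,LM} or for tilt stability \cite{NVV}, both of which force the solution to be isolated.

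Our starting point is the two-metric adaptive projection method (TMAP) of Wu and Xie \cite{WX}, which builds on the work of Bertsekas and Gafni \cite{Ber,GB}. TMAP splits the indices into two sets. It takes a projected, inexact, regularized Newton step on one set and a proximal gradient step on the other. The main theorem of \cite{WX} assumes SC, EB and a Lipschitz Hessian on the active manifold at a limit point $x^*$. It concludes that the iterates eventually lie on this manifold and converge with order $1+\delta$, where $\delta\in(0,1)$ is a parameter.

That theorem does not say when the fast phase begins. Section~\ref{sec:prelim} shows that the delay of TMAP is unbounded on a family of perfectly conditioned problems of fixed size, and that without SC the fast phase may never begin. The standard identification bounds for first-order methods \cite{NSH,SJNS} likewise blow up as the complementarity margin vanishes. D\'iaz et al.\ \cite{DILY} recently obtained non-asymptotic identification without SC for first-order primal-dual methods, followed by a linear rate. This leaves the question of which feature of a solution really determines the cost of identifying it.

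The answer turns out to be the following quantity. Let $\sigma_j(x)$ be the Euclidean norm of $x$ after its $j$ largest entries in absolute value have been deleted. For $\eps\ge0$, define the \emph{scale count}
\begin{equation}\label{def:nu}
\nu_\eps(x)\triangleq\big|\{\lfloor\log_2\sigma_j(x)\rfloor:\ j\ge0,\ \sigma_j(x)>\eps\}\big|,\qquad \nu(x)\triangleq\nu_0(x).
\end{equation}
If $x\neq0$ has $s$ nonzero entries, the smallest of magnitude $x_{\min}$, then
\begin{equation}\label{nu-bound}
\nu(x)\le\min\{s,\ 2+\log_2(\|x\|/x_{\min})\}.
\end{equation}
It can be far below both terms, because gaps between the magnitudes of the entries cost nothing.

\medskip\noindent{\bf Contribution} Our results are as follows.
\begin{enumerate}
\item We give a scale-adaptive two-metric projection method for which both conclusions of the main theorem of \cite{WX} hold without SC, and for which $\delta=1$ is allowed. Identification and superlinear convergence need no Lipschitz Hessian.
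\item We make these conclusions quantitative (Theorem~\ref{thm:main}). With $\delta=1$, accuracy $\eps$ is reached within
\[
3\nu_\eps(x^*)+\log_2\log_2(2+\pi_0/\eps)+\mathcal O(N_0)
\]
iterations. Here $\pi_0$ is the initial residual, and $N_0$ is logarithmic in $\pi_0$, the EB constant $\kappa$ and the smoothness constants. The solution need not be unique, and the algorithm does not know $\kappa$. At most $3\nu(x^*)+N_0$ iterations call a first-order routine. When EB holds on the sublevel set, each call costs $\mathcal O(\sqrt\kappa\log(2\kappa))$ gradients. The LASSO is solved exactly in at most $3\nu(x^*)+\log_2\kappa+3$ iterations.
\item We prove a matching lower bound for each individual vector $x^*$ and each accuracy (Theorem~\ref{thm:lower}). It applies to every method that activates a coordinate only after the corresponding partial derivative has reached $\gamma$ in absolute value.
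\end{enumerate}

Several ingredients are borrowed. The split of the indices and the inexact regularized Newton system follow \cite{WX}. Thresholding well above the current error is due to Facchinei, Fischer and Kanzow \cite{FFK}. Alternating gradient and subspace phases is classical \cite{MT}. Charging iterations to events at which a variable becomes settled is inspired by Tardos \cite{Tar} and by Vavasis and Ye \cite{VY}. The lower bound adapts Nesterov's chain \cite{Nes} and the zero-respecting algorithms of \cite{CDHS}.

\medskip\noindent{\bf Organization} Section~\ref{sec:prelim} collects background and exhibits the limitation of TMAP. Section~\ref{sec:method} describes the method, and Section~\ref{sec:conv} analyzes it. Section~\ref{sec:sharp} contains the lower bounds and the two model problems. Section~\ref{sec:con} concludes. The deferred proofs are in Appendix~\ref{app}.

\medskip\noindent{\bf Notation} We write $X^*$ for the solution set, $E(x)\triangleq\psi(x)-\min\psi$, and $\|\cdot\|$ for the Euclidean and operator norms. The $i$th entry of $x$ is $x^i$. Subvectors and principal submatrices are $[x]_I$ and $[A]_{I\times I}$. Subvectors are padded with zeros when they are combined with vectors of $\bR^n$. The function $\sign$ acts entrywise, with $\sign(0)=0$.

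\section{Preliminaries}\label{sec:prelim}

The following setting is in force throughout.

\begin{assumption}\label{as:basic}
The function $f$ is convex and twice continuously differentiable. The set $\sL\triangleq\{x:\psi(x)\le\psi(x_0)\}$ lies in a ball $\{\|x\|\le B\}$ with $B>0$. The number $L>0$ satisfies $\|\nabla^2f(x)\|\le L$ whenever $\|x\|\le4B$.
\end{assumption}

Such an $L$ always exists. Unlike TMAP, our method takes it as an input.

\medskip\noindent{\bf Optimality conditions and active manifold} A point $\bar x$ is optimal if and only if $\nabla_if(\bar x)=-\gamma\sign(\bar x^i)$ on $\supp(\bar x)$ and $|\nabla_if(\bar x)|\le\gamma$ elsewhere. SC means that the latter inequalities are strict. The active manifold of $\bar x$ is the subspace $\{x:\supp(x)\subseteq\supp(\bar x)\}$.

\medskip\noindent{\bf Proximal gradient map} Let
\[
T(u)\triangleq\prox_{h/L}(u-\nabla f(u)/L),\qquad \pi(u)\triangleq\|u-T(u)\|,
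\]
where $\prox_{h/L}$ is soft-thresholding at level $\gamma/L$. The fixed points of $T$ form $X^*$, and $T$ is nonexpansive on $\{\|u\|\le4B\}$. The set $\sD\triangleq\{u:\dist(u,X^*)\le3B\}$ lies in this ball and contains $\{\|u\|\le2B\}$. Hence $T(\sD)\subseteq\sD$, and the descent lemma holds between $u\in\sD$ and $T(u)$. By \cite[Lemma 2.3]{BT},
\begin{equation}\label{FI}
\psi(T(u))-\psi(x)\le\tfrac L2\big(\|u-x\|^2-\|T(u)-x\|^2\big)\qquad(u\in\sD,\ x\in\bR^n).
\end{equation}
The choice $x=u$ and nonexpansiveness give, for $u\in\sD$,
\begin{equation}\label{piE}
\tfrac L2\pi(u)^2\le\psi(u)-\psi(T(u))\le E(u),\qquad\pi(u)\le2\dist(u,X^*).
\end{equation}

\noindent{\bf Limitation of TMAP} TMAP has a parameter $\epsilon>0$. It updates the coordinate $i$ by a proximal gradient step with stepsize in $(0,1]$ whenever
\[
|x^i|\le\min\{\epsilon,\ \|x-\prox_h(x-\nabla f(x))\|\}\quad\text{and}\quad|\nabla_if(x)|<\gamma .
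\]
Take $n=16$, $\xi\ge0$ and $f(x)=\frac14\|x-\xi\mathbf 1\|^2-\gamma\mathbf 1^Tx$, where $\mathbf 1$ is the all-ones vector. The solution is $x^*=\xi\mathbf 1$. Consider $x=a\mathbf 1$ with $a>0$ and $2\xi\le a\le\min\{\epsilon,\gamma\}$. The norm in the test equals $2(a-\xi)\ge a$, and $\nabla_if(x)=(a-\xi)/2-\gamma\in(-\gamma,\gamma)$. So every coordinate passes the test, and the next iterate is $a'\mathbf 1$ with
\[
(a-\xi)/2\le a'-\xi<a-\xi .
\]
If $\xi=0$, then SC fails. The iterates never reach the active manifold $\{0\}$, and they converge at best linearly. If $\xi>0$, all hypotheses of \cite{WX} hold and $\nu(x^*)\le3$. Yet from $a\mathbf 1$ it takes at least $\log_2((a-\xi)/\xi)$ iterations to bring the error below $4\xi$. The results of this paper therefore require a change in the algorithm.

\section{Scale-Adaptive Two-Metric Projection Method}\label{sec:method}

Besides the iterate $x_k$, the method keeps a power of two $R_k$, starting from $R_0=1$. It records how far first-order steps have been seen to travel relative to the residual. Put
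\[
\pi_k\triangleq\pi(x_k),\qquad\Lambda_k\triangleq(16R_k)^3,\qquad\Delta_k\triangleq\Lambda_k\pi_k .
\]
The parameters are $c\ge0$, $\delta\in(0,1]$ and $\tau\in[0,\frac12]$. An iteration has four components.

\begin{itemize}
\item[(i).] {\bf Partition and projection.} Let
\[
I_k^-\triangleq\{i:|x_k^i|>2\Delta_k\},\quad I_k^+\triangleq(I_k^-)^c,\quad z_k\triangleq[x_k]_{I_k^-},\quad\omega_k\triangleq\gamma\sign(z_k).
\]
A Newton step is attempted only if the projection is short, in the sense that
\begin{equation}\label{short}
\|x_k-z_k\|\le4R_k\pi_k .
\end{equation}

\item[(ii).] {\bf Calculation of $p_k$.} Let $H_k\triangleq[\nabla^2f(z_k)]_{I_k^-\times I_k^-}$ and $g_k\triangleq[\nabla f(z_k)+\omega_k]_{I_k^-}$. Find $\mu_k\ge c\pi_k^\delta$ and $p_k$, supported on $I_k^-$, such that
\begin{gather}
(H_k+\mu_kI)p_k=g_k+r_k,\qquad\|r_k\|\le\tau\mu_k\|p_k\|,\label{system}\\
\|p_k\|\le\Delta_k,\qquad\text{and}\qquad\|p_k\|\ge\Delta_k/2\ \text{ if }\mu_k>c\pi_k^\delta .\label{radius}
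\end{gather}
If $I_k^-=\emptyset$, take $p_k=0$ and $\mu_k=c\pi_k^\delta$. The shift needs to be raised only when the regularized Newton step is too long. A valid pair always exists: minimize $\frac12p^T(H_k+c\pi_k^\delta I)p-g_k^Tp$ over $\|p\|\le\Delta_k$, and add the Lagrange multiplier to $c\pi_k^\delta$. All shifts can be handled within one Lanczos process \cite{GLRT}.

\item[(iii).] {\bf Trial point.} Let $y_k\triangleq z_k-p_k$ and $v_k\triangleq[\nabla f(y_k)+\omega_k]_{I_k^-}$. Note that $\sign(y_k)=\sign(z_k)$ and $\|y_k\|\le2\|x_k\|$. We call $y_k$ \emph{accepted} if $\psi(y_k)\le\psi(x_k)$ and $\pi(y_k)\le\pi_k$. We call it \emph{damped} if
\begin{equation}\label{damped}
\mu_k>c\pi_k^\delta\quad\text{and}\quad\langle v_k,p_k\rangle>\tfrac12\|v_k\|\|p_k\| .
\end{equation}
Set $w_k\triangleq y_k$ if $y_k$ was computed and accepted, and $w_k\triangleq x_k$ otherwise.

\item[(iv).] {\bf First-order phase.} When needed, a routine started at $w_k$ produces points $u_1,u_2,\dots$ with
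\begin{equation}\label{routine}
\psi(u_m)\le\psi(w_k),\qquad\|u_m-\bar x\|\le\|w_k-\bar x\|\quad\forall\bar x\in X^*,\qquad\pi(u_m)\to0 .
\end{equation}
By \eqref{piE}, $u_m=T^m(w_k)$ qualifies. Appendix~\ref{app} gives an accelerated choice. Let $R(u)$ be the smallest power of two that is at least $\max\{R_k,\|u-w_k\|/\pi(w_k)\}$. The phase ends at the first $m$ with
\begin{equation}\label{stop}
(16R(u_m))^3\,\pi(u_m)\le\pi(w_k).
\end{equation}
\end{itemize}

\begin{algorithm}[ht]
\caption{Scale-adaptive two-metric projection}\label{alg}
\begin{algorithmic}[1]
\Require $x_0$, $L$, $c\ge0$, $\delta\in(0,1]$, $\tau\in[0,\frac12]$. Set $R_0=1$.
\For{$k=0,1,\dots$}
\State Stop if $\pi_k=0$. Otherwise form $I_k^-$, $I_k^+$ and $z_k$.
\State If \eqref{short} holds, compute $p_k$ from \eqref{system}--\eqref{radius} and form $y_k$.
\If{$y_k$ was computed, is accepted, is not damped, and $\Lambda_k\pi(y_k)\le\pi_k$}
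\State $x_{k+1}=y_k$, $R_{k+1}=R_k$. \Comment{Newton iteration}
\Else
\State Run the first-order phase from $w_k$ until \eqref{stop} holds.
\State $x_{k+1}=u_m$, $R_{k+1}=R(u_m)$. \Comment{gradient iteration}
\EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

If the algorithm stops at $x_K$, we put $x_k=w_k=x_K$ and $R_k=R_K$ for $k\ge K$. These indices do not count as iterations.

\section{Convergence property}\label{sec:conv}

\subsection{Global convergence}

We first check that the method is well defined. No error bound is needed here.

\begin{theorem}[Global convergence]\label{thm:global}
Under Assumption~\ref{as:basic}, every first-order phase is finite, $x_k,w_k\in\sL$, and
\begin{gather}
\Delta_{k+1}\le\pi_k\le2^{-12}\Delta_k,\qquad\pi_{k+1}\le2^{-12}\pi_k,\label{geo}\\
\|x_{k+1}-x_k\|\le\Delta_k+(4R_k+R_{k+1})\pi_k .\label{move}
\end{gather}
The sequences $\{x_k\}$ and $\{w_k\}$ converge to the same point $x^*\in X^*$.
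\end{theorem}

\begin{proof}
If a trial point has $\pi(y_k)=0$, then it is optimal, so it is accepted and $v_k=0$. The iteration is then a Newton iteration. Hence $\pi(w_k)>0$ in every gradient iteration. By \eqref{routine}, $R(u_m)$ is bounded in $m$, so \eqref{stop} eventually holds.

By construction $\psi(x_{k+1})\le\psi(w_k)\le\psi(x_k)$ and $\pi(w_k)\le\pi_k$. Both types of iteration enforce $\Delta_{k+1}\le\pi_k$. Since $\Lambda_k\ge2^{12}$, this gives \eqref{geo}. Inequality \eqref{move} follows from $\|w_k-x_k\|\le\Delta_k+4R_k\pi_k$ and $\|x_{k+1}-w_k\|\le R_{k+1}\pi(w_k)$.

As $\sL$ is compact and $\pi_k\to0$, the iterates have a limit point $x^*\in X^*$. By \eqref{routine},
\[
\|x_{k+1}-x^*\|\le\|w_k-x^*\|\le\|x_k-x^*\|+2\Delta_k .
\]
Since $\sum_k\Delta_k<\infty$, both sequences converge to $x^*$.
\end{proof}

\subsection{Manifold identification, convergence rate and complexity}

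From now on $x^*$ is this limit, $S\triangleq\supp(x^*)$, and $\sM_*$ is its active manifold. We abbreviate $\nu_\eps=\nu_\eps(x^*)$ and $\nu=\nu(x^*)$. We write $x^*_{\min}\triangleq\min_{i\in S}|(x^*)^i|$, which is $+\infty$ if $S=\emptyset$.

\begin{assumption}[Error bound]\label{as:eb}
There is $c_1>0$ such that $\dist(x,X^*)\le c_1\pi(x)$ for all $x$ near $x^*$.
\end{assumption}

This is the EB assumption of \cite{WX}, because residuals with different stepsizes agree up to constant factors \cite[Theorem 10.9]{Beck}. Since $w_k\to x^*$ and $\pi$ vanishes only on $X^*$, it provides a constant $\kappa\ge1$ with
\begin{equation}\label{kappa}
\dist(w_k,X^*)\le\kappa\,\pi(w_k)\quad\text{for all }k .
\end{equation}
Any EB constant $\kappa\ge1$ that is valid on all of $\sL$ will do. Section~\ref{sec:models} gives such constants.

Next, let $\zeta(r)$ be the supremum of $\|[\nabla^2f(u)-\nabla^2f(u')]_{S\times S}\|$ over all $u,u'\in\sM_*$ that have norm at most $2B$ and lie within distance $r$ of $x^*$. Then $\zeta\le L$, and $\zeta(r)\to0$ as $r\to0$.

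\begin{assumption}[H\"older Hessian on the manifold]\label{as:holder}
There is $L_H\ge0$ such that $\zeta(r)\le L_Hr^\delta$ for all $r>0$.
\end{assumption}

Since $\zeta$ is bounded, this holds for every $\delta\in(0,1]$ if the Hessian of $f|_{\sM_*}$ is Lipschitz near $x^*$, as assumed in \cite{WX}.

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{as:basic} and~\ref{as:eb} hold, and let $\kappa\ge1$ satisfy \eqref{kappa}.
\begin{itemize}
\item[(a)] Either Algorithm~\ref{alg} stops at $x^*$, or $x_k\to x^*$ Q-superlinearly and every sufficiently late iteration is a Newton iteration with $I_k^-=S$. In both cases $\sign(x_k)=\sign(x^*)$, and so $x_k\in\sM_*$, for all large $k$.
\end{itemize}
Suppose that Assumption~\ref{as:holder} holds as well, and define
\begin{gather*}
C\triangleq\frac{5(64\kappa)^{12}(c+L_H)}{L},\qquad k_0\triangleq\Big\lceil\frac{\log_2(1+2C\pi_0^\delta)}{12\delta}\Big\rceil,\qquad N_0\triangleq k_0+\log_2(4\kappa),\\
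\ell(\eps)\triangleq\log_{1+\delta}\log_2(2+\pi_0/\eps),\qquad N(\eps)\triangleq3\nu_\eps+2N_0+4+\ell(\eps).
\end{gather*}
\begin{itemize}
\item[(b)] All but at most $3\nu+N_0$ iterations are Newton iterations with $I_k^-\subseteq S$ and $\pi_{k+1}\le C\pi_k^{1+\delta}$. The iterates converge with Q-order at least $1+\delta$.
\item[(c)] For every $\eps>0$ and $k\ge N(\eps)$ we have $\|x_k-x^*\|\le\eps$. At most $3\nu_\eps+2N_0+4$ gradient iterations occur before this accuracy is first reached.
\item[(d)] $\sign(x_{k+1})=\sign(x^*)$ for all $k\ge N(x^*_{\min})$, with at most $\log_2(4\kappa)$ exceptions.
\item[(e)] If $f$ is quadratic and $c=0$, one may take $L_H=0$ and drop the term $\ell(\eps)$. The algorithm then stops at a solution after at most $3\nu+\log_2(4\kappa)+1$ iterations.
\end{itemize}
\end{theorem}

The proof has four steps, Lemmas~\ref{lm:regular}--\ref{lm:count}. They use only Assumptions~\ref{as:basic} and~\ref{as:eb}, and they are proved in Appendix~\ref{app}. Put
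\[
\bar\Lambda\triangleq(64\kappa)^3,\qquad t_k\triangleq\|[x^*]_{I_k^+}\|,\qquad\eta_k\triangleq\frac{c\pi_k^\delta+\zeta(5\Delta_k)}{L}.
\]
Thus $t_k$ measures the part of the limit that the current subspace misses. We call iteration $k$ \emph{regular} if
\[
R_{l+1}\le2^{l-k}R_k\quad\text{for all }l\ge k .
\]
The first step controls the distance to the limit $x^*$ itself, rather than to $X^*$. This is what allows nonisolated solutions.

\begin{lemma}\label{lm:regular}
For all $k$, we have $\Lambda_k\le\bar\Lambda$ and $\pi_k/2\le\|x_k-x^*\|\le2\bar\Lambda\pi_k$. At most $\log_2(4\kappa)$ iterations are not regular. If iteration $k$ is regular, then:
\begin{itemize}
\item[(i)] $\|x_j-x^*\|\le2\Delta_j$ for $j=k$ and $j=k+1$;
\item[(ii)] $\sign(x_k^i)=\sign((x^*)^i)$ for $i\in I_k^-$, and $|(x^*)^i|\le4\Delta_k$ for $i\in I_k^+$;
\item[(iii)] $\|w_k-x^*\|\le3R_k\pi(w_k)$ if $k$ is a gradient iteration.
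\end{itemize}
\end{lemma}

The second step estimates the trial point. It takes the place of the error bound on the manifold used in \cite{WX}, and it needs no lower bound on the nonzero eigenvalues of $H_k$.

\begin{lemma}\label{lm:trial}
Let iteration $k$ be regular with $\Lambda_k^3\eta_k\le1$, and suppose that $y_k$ is computed. Then
\begin{equation}\label{compare}
E(y_k)\le\tfrac L2t_k^2+\langle v_k,y_k-x^*\rangle .
\end{equation}
If $y_k$ is not damped, then $\|v_k\|\le7L\eta_k\Delta_k$. If it is damped, then $\|v_k\|^2\le88LR_kE(y_k)/\Lambda_k$.
\end{lemma}

It follows that an iteration can be slow for only one reason: the residual has come down to the size of the missing part of $x^*$.

\begin{lemma}\label{lm:dich}
Let iteration $k$ be regular with $\Lambda_k^3\eta_k\le1$. Then either $\pi_{k+1}<2t_k$, or $k$ is a Newton iteration and $\pi_{k+1}\le\Lambda_k^3\eta_k\pi_k$.
\end{lemma}

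Each occurrence of the first alternative can be charged to one of the scales counted in \eqref{def:nu}.

\begin{lemma}\label{lm:count}
For every $\eps\ge0$, at most $3\nu_\eps$ regular iterations satisfy $2\eps\le\pi_{k+1}<2t_k$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
(a) Suppose that the algorithm does not stop. Then $\eta_k\to0$. By Lemmas~\ref{lm:regular}, \ref{lm:dich} and~\ref{lm:count} (with $\eps=0$), all late iterations are regular Newton iterations with $\pi_{k+1}\le\bar\Lambda^3\eta_k\pi_k$. As $\pi_k$ and $\|x_k-x^*\|$ agree up to constant factors, the convergence is Q-superlinear. Once $4\Delta_k<x^*_{\min}$, Lemma~\ref{lm:regular}(ii) gives $I_k^-=S$ and $\sign(x_{k+1})=\sign(z_k)=\sign(x^*)$.

(b) Let $q_k\triangleq C\pi_k^\delta$. Assumption~\ref{as:holder} gives $\Lambda_k^3\eta_k\le q_k$, and \eqref{geo} gives $q_k\le\frac12$ for $k\ge k_0$. Call iteration $k$ \emph{good} if it is regular, $k\ge k_0$ and $\pi_{k+1}\ge2t_k$. By Lemmas~\ref{lm:regular} and~\ref{lm:count}, at most $3\nu+N_0$ iterations are not good. By Lemmas~\ref{lm:regular}(ii) and~\ref{lm:dich}, a good iteration is a Newton iteration with $I_k^-\subseteq S$ and $\pi_{k+1}\le q_k\pi_k$. The Q-order follows as in (a).

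(c) The sequence $q_k$ is nonincreasing, and $q_{k+1}\le q_k^{1+\delta}$ at good iterations. So if $k$ is the $j$th good iteration, then
\[
\pi_{k+1}\le2^{-(1+\delta)^{j-1}}\pi_0 .
\]
Let $K$ be the first index with $\pi_K\le2\eps$. The iterations $k\le K-2$ have $\pi_{k+1}>2\eps$. Hence at most $1+\ell(\eps)$ of them are good, and by Lemma~\ref{lm:count} at most $3\nu_\eps+N_0$ are not. Therefore $K\le3\nu_\eps+N_0+2+\ell(\eps)$.

We have $\bar\Lambda=2^{12}(4\kappa)^3\le2^{12+3N_0}$. So \eqref{geo} yields
\begin{equation}\label{late}
\bar\Lambda\pi_k\le2^{-11}\eps\quad\text{for all }k\ge K+2+N_0/4,
\end{equation}
and in particular for all $k\ge N(\eps)$. For these $k$, Lemma~\ref{lm:regular} gives $\|x_k-x^*\|\le\eps$. From index $K-1$ on, at most $4+N_0$ iterations take place before \eqref{late} applies. Gradient iterations are never good, so their number is as stated.

(d) Let $k\ge N(x^*_{\min})$ be a regular iteration. Then $k\ge k_0$, and $4\Delta_k<x^*_{\min}$ by \eqref{late} (trivially so if $S=\emptyset$). Lemma~\ref{lm:regular}(ii) gives $I_k^-=S$ and $t_k=0$. So the iteration is good, and $\sign(x_{k+1})=\sign(z_k)=\sign(x^*)$.

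(e) Here $\zeta=0$, so $C=0$ and $k_0=0$. A good iteration gives $\pi_{k+1}=0$ and is the last one. In particular no iteration $k\le K-2$ in the proof of (c) is good.
\end{proof}

\begin{remark}
In the setting of \cite{WX} we have $c>0$, $\delta<1$ and $\zeta(r)=\mathcal O(r)$. The proof of Lemma~\ref{lm:trial} shows that a late undamped step with $\mu_k>c\pi_k^\delta$ has $\mu_k<4\zeta(5\Delta_k)=\mathcal O(\pi_k)$, which is impossible for large $k$. So eventually $\mu_k=c\pi_k^\delta$, and each iteration is one inexact linear solve on $\sM_*$, as in TMAP.
\end{remark}

It remains to account for the work inside the first-order phases. The proof of the next result is also in Appendix~\ref{app}.

\begin{theorem}\label{thm:work}
Let Assumptions~\ref{as:basic} and~\ref{as:holder} hold, and suppose that $\dist(x,X^*)\le\kappa\pi(x)$ on $\sL$ with $\kappa\ge1$. There is a routine satisfying \eqref{routine}, which does not use $\kappa$, such that each first-order phase costs $\mathcal O(\sqrt\kappa\log(2\kappa))$ gradient evaluations. With it, Algorithm~\ref{alg} reaches $\|x_k-x^*\|\le\eps$ after at most $\lceil N(\eps)\rceil$ subproblems \eqref{system}--\eqref{radius} and
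\[
\mathcal O\big((\nu_\eps+N_0)\sqrt\kappa\log(2\kappa)+\ell(\eps)\big)
\]
gradient evaluations. The implied constants are absolute. The term $\ell(\eps)$ can be dropped in case (e).
\end{theorem}

\section{Lower bounds and model problems}\label{sec:sharp}

\subsection{The scale count is necessary}

Call a sequence $u_0=0,u_1,u_2,\dots$ \emph{support-respecting} if, for every $N$ and every $i\in\supp(u_N)$, there is $l<N$ with $u_l^i\ne0$ or $|\nabla_if(u_l)|\ge\gamma$. We think of $u_N$ as the point produced after $N$ gradient evaluations. Its values on the permitted coordinates are unrestricted, so exact minimization over these coordinates is free. When started at $0$, the proximal gradient method, FISTA, TMAP and Algorithm~\ref{alg} (with either routine above) evaluate gradients along such sequences.

\begin{theorem}\label{thm:lower}
Fix $\gamma>0$.
\begin{itemize}
\item[(i)] For every $x^*\in\bR^n\setminus\{0\}$ there is a strongly convex quadratic $f$ with condition number at most $5$ such that $x^*$ solves \eqref{l1min}, SC holds, and the following is true for every support-respecting sequence and every $\eps\ge0$. If $\|u_N-x^*\|\le\eps$, then $N\ge\nu_\eps(x^*)/3$. If $\supp(u_N)=\supp(x^*)$, then $N\ge\nu(x^*)/3$.
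\item[(ii)] For every $\kappa\ge17$ and every integer $s\ge\sqrt\kappa\log_2\kappa$ there is a strongly convex quadratic $f$ with condition number at most $\kappa$ whose solution has $\nu(x^*)=\mathcal O(s/\sqrt\kappa)$, and for which every support-respecting sequence needs $N\ge s$ to reach $\supp(u_N)=\supp(x^*)$.
\end{itemize}
\end{theorem}

\begin{proof}
Both parts use one construction. Partition $\supp(x^*)$ into blocks $B_1,\dots,B_m$. Let $Q\succ0$ have the following two properties:
\begin{itemize}
\item its nonzero off-diagonal entries only link consecutive blocks;
\item $(Qx^*)^i\,(x^*)^i<0$ for all $i\in B_2\cup\dots\cup B_m$.
\end{itemize}
Put $\alpha\triangleq\gamma/\|Qx^*\|$ and
\[
f(x)\triangleq\tfrac\alpha2(x-x^*)^TQ(x-x^*)-\gamma\sign(x^*)^Tx .
\]
Then $\nabla f(x^*)=-\gamma\sign(x^*)$, so $x^*$ is the unique solution and SC holds.

Let $u$ be supported in $B_1\cup\dots\cup B_l$, where $l\ge0$. For $i\notin\supp(x^*)$ we have $\nabla_if(u)=0$. For $i\in B_{l'}$ with $l'\ge l+2$ we have $(Qu)^i=0$, and hence
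\[
|\nabla_if(u)|=\gamma-\alpha|(Qx^*)^i|<\gamma .
\]
By induction, every support-respecting sequence satisfies
\begin{equation}\label{chain}
\supp(u_N)\subseteq B_1\cup\dots\cup B_{\min\{N,m\}} .
\end{equation}

(i) Order the coordinates by decreasing $|(x^*)^i|$, and write $\sigma_j=\sigma_j(x^*)$ and $s=|\supp(x^*)|$. Let $j_0=0$, and let $j_l$ be the smallest $j$ with $\sigma_j\le\sigma_{j_{l-1}}/4$. Stop when $j_m=s$. Define
\[
B_l=\{j_{l-1}+1,\dots,j_l\},\qquad\beta_l=\|[x^*]_{B_l}\|,\qquad e_l=[x^*]_{B_l}/\beta_l .
\]
For $l<m$ we have $\beta_l^2=\sigma_{j_{l-1}}^2-\sigma_{j_l}^2\ge15\sigma_{j_l}^2\ge15\beta_{l+1}^2$, so $\beta_l>3\beta_{l+1}$. Take
\[
Q=3I-\sum_{l<m}(e_le_{l+1}^T+e_{l+1}e_l^T).
\]
The $e_l$ are orthonormal, so the spectrum of $Q$ lies in $[1,5]$. With $\beta_0=\beta_{m+1}=0$ we have $Qx^*=\sum_l(3\beta_l-\beta_{l-1}-\beta_{l+1})e_l$. The coefficients with $l\ge2$ are negative, so $Q$ has both properties.

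Let $N'=\min\{N,m\}$. If $\|u_N-x^*\|\le\eps$, then $\sigma_{j_{N'}}\le\eps$ by \eqref{chain}. Every $\sigma_j>\eps$ then lies in one of the intervals $(\sigma_{j_l}/4,\sigma_{j_l}]$ with $0\le l<N'$. Each of these meets at most three dyadic intervals, so $\nu_\eps(x^*)\le3N'$. The same covering shows $\nu(x^*)\le3m$, and by \eqref{chain} equality of the supports requires $N\ge m$.

(ii) Let $\vartheta=4/(\kappa-1)\le\frac14$, $\rho=1-\sqrt\vartheta$, $n=s$, $(x^*)^i=\rho^i$ and $B_l=\{l\}$. Define $Q$ by
\[
x^TQx=\vartheta\|x\|^2+\sum_{i<s}(x^i-x^{i+1})^2 .
\]
Its condition number is at most $(4+\vartheta)/\vartheta=\kappa$. For $1<i<s$ we have $(Qx^*)^i=\rho^i(\vartheta-\vartheta/\rho)<0$, and also $(Qx^*)^s=\rho^s(1+\vartheta-1/\rho)<0$. So \eqref{chain} holds with $m=s$. Finally, $\|x^*\|\le\vartheta^{-1/4}$ and $\rho\ge4^{-\sqrt\vartheta}$. By \eqref{nu-bound},
\[
\nu(x^*)\le2+\tfrac14\log_2(1/\vartheta)+2s\sqrt\vartheta=\mathcal O(s/\sqrt\kappa).\qedhere
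\]
\end{proof}

\begin{remark}
If $f$ is quadratic with Hessian spectrum in $[L/\kappa,L]$, then $T$ is a contraction with factor $1-1/\kappa$, so EB holds everywhere with constant $\kappa$. Take $c=0$ in Theorem~\ref{thm:work}, and fix any $x^*$ and any $0<\eps<\|x^*\|$. Over quadratics with condition number at most $5$ and solution $x^*$, the best worst-case gradient count of a support-respecting method is then $\Theta(\nu_\eps(x^*))$. Algorithm~\ref{alg} attains it without knowing $x^*$. On the instances of (ii) it uses $\mathcal O(s\log\kappa)$ gradients, against the lower bound $s$. Up to an additive constant, all these objectives are LASSO objectives with data matrix $(\alpha Q)^{1/2}$.
\end{remark}

\subsection{Logistic regression and LASSO problems}\label{sec:models}

We verify that $\kappa$ does not conceal a complementarity margin in the two standard applications. The argument follows \cite{BNPS,DL}.

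Let $f(x)=F(Ax)$, where $F$ is $m$-strongly convex and $\|\nabla F\|\le G$ on $A\sL$. For $x\in\sL$ and $\bar x\in X^*$,
\[
\tfrac m2\|A(x-\bar x)\|^2\le E(x),\qquad\gamma(\|x\|_1-\|\bar x\|_1)\le E(x)+G\|A(x-\bar x)\| .
\]
The polyhedron $P=\{u:Au=A\bar x,\ \|u\|_1\le\|\bar x\|_1\}$ is contained in $X^*$. Hoffman's theorem \cite{Hof} gives a constant $\theta_A$, depending only on $A$, such that
\[
\dist(x,P)\le\theta_A\big(\|A(x-\bar x)\|+\max\{0,\|x\|_1-\|\bar x\|_1\}\big).
\]
Hence $\dist(x,X^*)\le M\sqrt{E(x)}$ on $\sL$, where
\[
M=\theta_A\big[(1+G/\gamma)\sqrt{2/m}+\sqrt{E(x_0)}/\gamma\big].
\]
Write $d=\dist(x,X^*)$. Inequality \eqref{FI} gives $E(T(x))\le L\pi(x)d$. Therefore
\[
d\le\pi(x)+M\sqrt{L\pi(x)d}\le\pi(x)+\tfrac12d+\tfrac12LM^2\pi(x),
\]
and EB holds on $\sL$ with $\kappa=2+LM^2$.

For logistic regression with $x_0=0$, the set $\sL$ lies in $\{\|x\|_1\le(\ln2)/\gamma\}$. So $\kappa$ and $L_H$ are bounded in terms of $A$ and a positive lower bound on $\gamma$. For the LASSO, with $f(x)=\frac12\|Ax-b\|^2$, $x_0=0$ and $L=\|A\|^2$, we may take
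\[
\kappa=2+5\|A\|^2\theta_A^2(1+\|b\|/\gamma)^2 .
\]
The bounds of Section~\ref{sec:conv} are thus uniform along any part $\gamma\ge\gamma_0>0$ of the regularization path. This includes the values of $\gamma$ at which SC fails or the solution is not unique.

\section{Conclusion}\label{sec:con}

A two-metric projection method can identify the active manifold and converge quadratically under an error bound, without strict complementarity or uniqueness. The number of its slow iterations is governed by the scale count $\nu(x^*)$, and for every solution vector this dependence is optimal among support-respecting methods.

Compared with TMAP, the method needs a bound on the Hessian, a restriction on the step length, and a bounded number of first-order phases. Its numerical constants were chosen to keep the proofs short, and we have not tested it numerically. Our lower bounds count gradient evaluations. They do not address the doubly logarithmic term, nor methods that factor the full Hessian. Extending the scale count to nonpolyhedral regularizers such as the group norm is a natural next question.

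\begin{thebibliography}{99}\small
\bibitem{BIM} G. Bareilles, F. Iutzeler, J. Malick. Newton acceleration on manifolds identified by proximal gradient methods. Math. Program. 200 (2023).
\bibitem{Beck} A. Beck. First-Order Methods in Optimization. SIAM, 2017.
\bibitem{BT} A. Beck, M. Teboulle. A fast iterative shrinkage-thresholding algorithm for linear inverse problems. SIAM J. Imaging Sci. 2 (2009).
\bibitem{Ber} D. P. Bertsekas. Projected Newton methods for optimization problems with simple constraints. SIAM J. Control Optim. 20 (1982).
\bibitem{BNPS} J. Bolte, T. P. Nguyen, J. Peypouquet, B. W. Suter. From error bounds to the complexity of first-order descent methods for convex functions. Math. Program. 165 (2017).
\bibitem{CDHS} Y. Carmon, J. C. Duchi, O. Hinder, A. Sidford. Lower bounds for finding stationary points I. Math. Program. 184 (2020).
\bibitem{DILY} M. D\'iaz, P. Izquierdo Lehmann, H. Lu, J. Yang. Active set identification and rapid convergence for degenerate primal-dual problems. arXiv:2602.10436.
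\bibitem{DL} D. Drusvyatskiy, A. S. Lewis. Error bounds, quadratic growth, and linear convergence of proximal methods. Math. Oper. Res. 43 (2018).
\bibitem{FFK} F. Facchinei, A. Fischer, C. Kanzow. On the accurate identification of active constraints. SIAM J. Optim. 9 (1998).
\bibitem{FJS} F. Facchinei, J. J\'udice, J. Soares. An active set Newton algorithm for large-scale nonlinear programs with box constraints. SIAM J. Optim. 8 (1998).
\bibitem{FQ} O. Fercoq, Z. Qu. Adaptive restart of accelerated gradient methods under local quadratic growth condition. IMA J. Numer. Anal. 39 (2019).
\bibitem{GB} E. M. Gafni, D. P. Bertsekas. Two-metric projection methods for constrained optimization. SIAM J. Control Optim. 22 (1984).
\bibitem{GLRT} N. I. M. Gould, S. Lucidi, M. Roma, Ph. L. Toint. Solving the trust-region subproblem using the Lanczos method. SIAM J. Optim. 9 (1999).
\bibitem{Hof} A. J. Hoffman. On approximate solutions of systems of linear inequalities. J. Res. Nat. Bur. Standards 49 (1952).
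\bibitem{HTPW} J. Hu, T. Tian, S. Pan, Z. Wen. On the local convergence of the semismooth Newton method for composite optimization. arXiv:2211.01127.
\bibitem{Lee} C.-p. Lee. Accelerating inexact successive quadratic approximation for regularized optimization through manifold identification. Math. Program. 201 (2023).
\bibitem{LW} C.-p. Lee, S. J. Wright. Revisiting superlinear convergence of proximal Newton-like methods to degenerate solutions. arXiv:2602.10470.
\bibitem{LM} C.-J. Lin, J. J. Mor\'e. Newton's method for large bound-constrained optimization problems. SIAM J. Optim. 9 (1999).
\bibitem{MYZZ} B. S. Mordukhovich, X. Yuan, S. Zeng, J. Zhang. A globally convergent proximal Newton-type method in nonsmooth convex optimization. Math. Program. 198 (2023).
\bibitem{MT} J. J. Mor\'e, G. Toraldo. On the solution of large quadratic programming problems with bound constraints. SIAM J. Optim. 1 (1991).
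\bibitem{Nes} Y. Nesterov. Introductory Lectures on Convex Optimization. Kluwer, 2004.
\bibitem{NVV} T. T. A. Nghia, N. V. Vo, K. V. H. Vu. A globally convergent Newton method with effective sets for convex composite optimization. arXiv:2610.31992.
\bibitem{NSH} J. Nutini, M. Schmidt, W. Hare. ``Active-set complexity'' of proximal gradient: how long does it take to find the sparsity pattern? Optim. Lett. 13 (2019).
\bibitem{SJNS} Y. Sun, H. Jeong, J. Nutini, M. Schmidt. Are we there yet? Manifold identification of gradient-related proximal methods. AISTATS, 2019.
\bibitem{Tar} \'E. Tardos. A strongly polynomial algorithm to solve combinatorial linear programs. Oper. Res. 34 (1986).
\bibitem{VY} S. A. Vavasis, Y. Ye. A primal-dual interior point method whose running time depends only on the constraint matrix. Math. Program. 74 (1996).
\bibitem{WLX} H. Wu, C.-p. Lee, Y. Xie. Transferability of error bounds and the Kurdyka--\L ojasiewicz property under $C^1$ partial smoothness. arXiv:2605.02754.
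\bibitem{WX} H. Wu, Y. Xie. On the resolution of $\ell_1$-norm minimization via a two-metric adaptive projection method. arXiv:2504.12260.
\end{thebibliography}

\appendix
\section{Proofs}\label{app}

\begin{proof}[Proof of Lemma~\ref{lm:regular}]
By \eqref{routine} and \eqref{kappa}, $\|u_m-w_k\|\le2\dist(w_k,X^*)\le2\kappa\pi(w_k)$. By induction, $R_k\le4\kappa$ and $R(u_m)\le4\kappa$ throughout, so $\Lambda_k\le\bar\Lambda$. Summing \eqref{move} with the help of \eqref{geo} gives
\[
\|x_k-x^*\|\le(\bar\Lambda+20\kappa)\sum_{l\ge k}\pi_l\le2\bar\Lambda\pi_k .
\]
The lower bound on $\|x_k-x^*\|$ is contained in \eqref{piE}.

The numbers $a_k=\log_2R_k$ are nondecreasing integers in $[0,\log_2(4\kappa)]$. Let $k$ be the first iteration that is not regular, and choose $l\ge k$ with $a_{l+1}-a_k\ge l-k+1$. The block $\{k,\dots,l\}$ has at most $a_{l+1}-a_k$ elements. Repeat this from the first non-regular iteration after $l$. The resulting blocks are disjoint and cover all non-regular iterations, and their total size is at most $\log_2(4\kappa)$.

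Now let $k$ be regular. For $l\ge k$ we have $R_{l+1}\le2^{l-k}R_l$ and $R_l\pi_l\le2^{-12}\Delta_l$. So for $j\in\{k,k+1\}$, \eqref{geo} and \eqref{move} give
\[
\|x_j-x^*\|\le\Delta_j\sum_{i\ge0}\big(1+(4+2^{i+1})2^{-12}\big)2^{-12i}\le2\Delta_j .
\]
This is (i). Part (ii) follows from (i) and the definition of $I_k^-$. For (iii), regularity gives $R_{k+1}=R_k$, so $\|w_k-x_{k+1}\|\le R_k\pi(w_k)$. By (i) and \eqref{stop}, $\|x_{k+1}-x^*\|\le2\Delta_{k+1}\le2\pi(w_k)$. Adding the two bounds proves (iii).
\end{proof}

In the next two proofs we omit the subscript $k$, except in $x_k$ and $\pi_k$.

\begin{proof}[Proof of Lemma~\ref{lm:trial}]
Let $\phi(u)\triangleq f(u)+\omega^Tu$. This function is convex, $\phi\le\psi$ everywhere, and $\phi=\psi$ at points with the sign pattern of $z$. Put $\hat x\triangleq[x^*]_{I^-}$. The optimality conditions give $\langle\nabla f(x^*),\hat x-x^*\rangle=h(x^*)-h(\hat x)$. By the descent lemma, $E(\hat x)\le\frac L2t^2$. Since $y-\hat x$ and $v$ are supported on $I^-$,
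\[
\psi(y)=\phi(y)\le\phi(\hat x)+\langle v,y-\hat x\rangle\le\psi(\hat x)+\langle v,y-x^*\rangle .
\]
This proves \eqref{compare}.

If $p=0$, then \eqref{system} gives $v=g=0$, and there is nothing more to prove. Otherwise let $d=p/\|p\|$ and consider the segment $\{z-\alpha d:0\le\alpha\le2\Delta\}$. Since $|z^i|>2\Delta$ on $I^-$, its points have the sign pattern of $z$ and norm at most $2B$. By Lemma~\ref{lm:regular} and \eqref{short}, they lie in $\sM_*$ within distance $5\Delta$ of $x^*$. So on this segment $[\nabla^2f]_{I^-\times I^-}$ differs from $H$ by at most $\zeta(5\Delta)$ in norm. With \eqref{system} we obtain
\[
v=\mu p-r+e,\qquad\|e\|\le\zeta(5\Delta)\|p\|,\qquad\|r\|\le\tfrac12\mu\|p\| .
\]

\emph{Undamped steps.} If $\mu=c\pi_k^\delta$, then $\|v\|\le\frac32L\eta\Delta$. Suppose that $\mu>c\pi_k^\delta$. If $\|e\|\le\mu\|p\|/4$, then $\|v-\mu p\|\le\frac34\mu\|p\|$. This implies $v\ne0$ and
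\[
2\mu\langle v,p\rangle\ge\|v\|^2+\tfrac7{16}\mu^2\|p\|^2\ge\tfrac{\sqrt7}2\mu\|v\|\|p\|>\mu\|v\|\|p\|,
\]
so the step would be damped. Hence $\mu\|p\|<4\|e\|$, and $\|v\|\le7\|e\|\le7L\eta\Delta$.

\emph{Damped steps.} Here $\|p\|\ge\Delta/2$. For $i\in I^-$ we have $|x_k^i|>\pi_k$, so $T(x_k)^i$ has the sign of $x_k^i$. Thus $\nabla_if(x_k)+\omega^i=L(x_k-T(x_k))^i$. Together with \eqref{short}, this gives
\[
\|g\|\le L\pi_k+4LR\pi_k\le5LR\pi_k .
\]
By \eqref{system}, $p^THp\le g^Tp$, so $d^THd\le2\|g\|/\Delta\le10LR/\Lambda$. Since $\eta\le\Lambda^{-3}$, the second derivative of $\psi$ along the segment is at most $\lambda\triangleq11LR/\Lambda$.

Let $a=\langle v,d\rangle$. By \eqref{damped}, $a>\|v\|/2$. By convexity of $\phi$, $a\le\langle g,d\rangle\le5LR\pi_k\le\lambda\Delta$. Hence $y-(a/\lambda)d$ still lies on the segment, and
\[
\min\psi\le\psi\big(y-(a/\lambda)d\big)\le\psi(y)-\frac{a^2}{2\lambda}.
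\]
Therefore $\|v\|^2\le4a^2\le8\lambda E(y)=88LRE(y)/\Lambda$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lm:dich}]
Whenever $y$ is computed, \eqref{piE} and \eqref{compare} give
\begin{equation}\label{key}
\pi(y)^2\le\tfrac2LE(y)\le t^2+\tfrac2L\langle v,y-x^*\rangle .
\end{equation}

Suppose first that $k$ is a Newton iteration. Then $y=x_{k+1}$ is not damped, and $\|y-x^*\|\le2\Lambda\pi_{k+1}$ by Lemma~\ref{lm:regular}(i). So
\[
\pi_{k+1}^2\le t^2+28\eta\Lambda^2\pi_k\pi_{k+1},
\]
which implies $\pi_{k+1}\le t+28\eta\Lambda^2\pi_k$. If $\pi_{k+1}\ge2t$, we conclude that $\pi_{k+1}\le56\eta\Lambda^2\pi_k\le\Lambda^3\eta\pi_k$.

Now let $k$ be a gradient iteration. Since $\pi(w)>0$ and $\pi_{k+1}\le2^{-12}\pi(w)$, it suffices to show that $\pi(w)\le2t$. Lemma~\ref{lm:regular}(iii) gives $\|w-x^*\|\le3R\pi(w)$. There are four cases.

\emph{Case 1: \eqref{short} fails.} Then $w=x_k$ and
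\[
t\ge\|[x_k]_{I^+}\|-\|x_k-x^*\|\ge4R\pi_k-3R\pi_k\ge\pi(w).
\]

\emph{Case 2: $y$ is computed but not accepted.} Then $w=x_k$, and either $E(y)>E(x_k)$ or $\pi(y)>\pi_k$. In both situations \eqref{piE} gives $\pi_k^2<\frac2LE(y)$. As $v$ is supported on $I^-$,
\[
\langle v,y-x^*\rangle=\langle v,x_k-x^*\rangle-\langle v,p\rangle .
\]
If $y$ is damped, this is at most $\|v\|(3R\pi_k-\Delta/4)\le0$. Otherwise it is at most $7L\eta\Delta\cdot2\Delta$. By \eqref{key},
\[
\pi_k^2\le t^2+28\eta\Lambda^2\pi_k^2\le t^2+\tfrac12\pi_k^2 ,
\]
so $\pi(w)\le2t$.

\emph{Case 3: $y$ is accepted and not damped.} Then $w=y$. Since $k$ is not a Newton iteration, $\pi_k<\Lambda\pi(y)$, that is, $\Delta<\Lambda^2\pi(y)$. By \eqref{key},
\[
\pi(y)^2\le t^2+42R\eta\Lambda^2\pi(y)^2\le t^2+\tfrac12\pi(y)^2 ,
\]
so $\pi(w)\le2t$.

\emph{Case 4: $y$ is accepted and damped.} Then $w=y$ and $\|y-x^*\|\le3R\sqrt{2E(y)/L}$. By Lemma~\ref{lm:trial},
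\[
\langle v,y-x^*\rangle\le3\sqrt{176R^3/\Lambda}\;E(y)=\tfrac{3\sqrt{176}}{64}E(y)\le\tfrac34E(y).
\]
Now \eqref{compare} gives $E(y)\le2Lt^2$, and \eqref{piE} gives $\pi(w)\le2t$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lm:count}]
Write $\sigma_j=\sigma_j(x^*)$, and let $k$ be one of the iterations in question. Let $J$ be the number of entries of $x^*$ that exceed $4\Delta_k$ in absolute value. By Lemma~\ref{lm:regular}(ii), $\sigma_J\ge t_k>\pi_{k+1}/2$. Since $\sigma_{|S|}=0$, there is a largest index $j(k)\ge J$ with $\sigma_{j(k)}>\pi_{k+1}/2$. Passing from $\sigma_{j(k)}$ to $\sigma_{j(k)+1}$ deletes one entry of size at most $4\Delta_k$. Hence
\[
\eps\le\pi_{k+1}/2<\sigma_{j(k)}\le\pi_{k+1}/2+4\Delta_k\le5\Delta_k .
\]
Assign to $k$ the integer $\lfloor\log_2\sigma_{j(k)}\rfloor$, which is one of the $\nu_\eps$ integers in \eqref{def:nu}. If $k'\ge k+3$ is another such iteration, then \eqref{geo} gives
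\[
\sigma_{j(k')}\le5\Delta_{k+3}\le5\cdot2^{-12}\Delta_{k+2}\le5\cdot2^{-12}\pi_{k+1}<\sigma_{j(k)}/2 .
\]
So $k$ and $k'$ receive different integers, and each integer is assigned at most three times.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:work}]
We use FISTA \cite{BT} with restarts of doubling length, in the spirit of \cite{FQ}. A \emph{run} of length $N$ from $u\in\sL$ sets $a_0=d_0=u$ and, with $\theta_i=2/(i+2)$,
\[
b_i=(1-\theta_i)a_i+\theta_id_i,\qquad a_{i+1}=T(b_i),\qquad d_{i+1}=d_i+(a_{i+1}-b_i)/\theta_i .
\]
Its output is $a_N$. Fix $\bar x\in X^*$, and apply \eqref{FI} at $b_i$ with $x=(1-\theta_i)a_i+\theta_i\bar x$. This gives
\[
E(a_{i+1})\le(1-\theta_i)E(a_i)+\tfrac L2\theta_i^2\big(\|d_i-\bar x\|^2-\|d_{i+1}-\bar x\|^2\big).
\]
Since $\theta_0=1$ and $(1-\theta_i)/\theta_i^2\le1/\theta_{i-1}^2$, induction yields
\[
E(a_{i+1})/\theta_i^2+\tfrac L2\|d_{i+1}-\bar x\|^2\le\tfrac L2\|u-\bar x\|^2 .
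\]
The points $a_i$ and $b_i$ are convex combinations of $d_0,\dots,d_i$. So they stay within distance $\|u-\bar x\|\le2B$ of $\bar x$. In particular $b_i\in\sD$, which justifies the use of \eqref{FI} at each step of the induction. We obtain
\begin{equation}\label{fista}
\|a_N-\bar x\|\le\|u-\bar x\|,\qquad E(a_N)\le2L\dist(u,X^*)^2/(N+1)^2 .
\end{equation}

The routine works in rounds $j=1,2,\dots$, and round $j$ consists of $j$ runs of length $2^j$. Starting from $u_0=w_k$, the $m$th run begins at $u_{m-1}$. We let $u_m$ be whichever of its start and its output has the smaller value of $\psi$. By \eqref{fista} and \eqref{piE}, the conditions \eqref{routine} hold.

Next we derive quadratic growth from EB (compare \cite{DL}). For $u\in\sL$, \eqref{piE} gives $\sum_{i\ge0}\pi(T^i(u))^2\le2E(u)/L$. So some $0\le i\le\lfloor\kappa\rfloor$ has $\pi(T^i(u))^2\le2E(u)/(L\kappa)$. By the Cauchy--Schwarz inequality, $\|T^i(u)-u\|^2\le2\kappa E(u)/L$. Applying EB at $T^i(u)\in\sL$, we get
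\[
\dist(u,X^*)^2\le8\kappa E(u)/L .
\]
By \eqref{fista}, every run of length at least $8\sqrt\kappa$ therefore divides $E$ by at least $4$.

After the first run, $E(u_1)\le\frac L2\kappa^2\pi(w_k)^2$. After $i$ further runs of length at least $8\sqrt\kappa$, we thus have $\pi(u_m)\le2^{-i}\kappa\pi(w_k)$. Since $R(u_m)\le4\kappa$, condition \eqref{stop} holds as soon as $2^i\ge\kappa\bar\Lambda=2^{18}\kappa^4$. Let $j_0=\lceil\log_2(8\sqrt\kappa)\rceil$. The rounds $j_0,\dots,j_0+7$ contain at least $8j_0\ge24+4\log_2\kappa$ such runs. So the phase ends after $\mathcal O(j_02^{j_0})=\mathcal O(\sqrt\kappa\log(2\kappa))$ gradient evaluations.

Outside the first-order phases, an iteration evaluates $\nabla f$ at no more than three points. The totals now follow from Theorem~\ref{thm:main}(c) and (e).
\end{proof}

\end{document}
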